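\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,braket,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbf{E}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bph}{\boldsymbol{\varphi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\hs}{\hat{s}}
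\newcommand{\sbd}{\sigma_{\mathrm{bound}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The exact error of quantum mean estimation;\\
or, a central limit theorem for quantum Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given the code for a real random variable $\by$ with mean $\mu$ and standard
deviation $\sigma$, the quantum algorithm of Kothari and O'Donnell estimates
$\mu$ to within $\sigma/n$ using $O(n)$ calls. We find the exact error behind
this bound. With at most $n$ calls and failure probability $\delta$, the optimal
error is $(1+o(1))\,c(\delta)\sigma/n$, where $c(\delta)$ is determined by the top
prolate spheroidal eigenvalue; for example, $c(1/3)<2.5$. This holds for every
$\delta\le1/2$ with $\ln(1/\delta)=o(n)$. When $\sigma$ is known, it holds for all
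$\by$. When $\sigma$ is unknown, it holds provided events of probability
$O(\ln^2(1/\delta)/n^2)$ carry a vanishing share of the variance, and otherwise
we retain the earlier guarantee. We also show that the attainable limit laws of
$n(\hmu-\mu)/\sigma$ are exactly those whose characteristic function vanishes
outside $[-1,1]$. The main subroutine is a Grover iteration in which the
reflection is replaced by a counter. Its output distribution has a closed form
for every $\by$.
\end{abstract}

\section{Introduction}

Consider a real random variable $\by$ with mean $\mu$ and standard deviation
$\sigma$. (Random quantities are set in bold.) For the average $\hmu$ of $n$
independent samples, we know much more than that the error is
$O(\sigma/\sqrt n)$. By the Central Limit Theorem,
\[
  \sqrt n\,(\hmu-\mu)/\sigma\ \Longrightarrow\ \mathcal N(0,1).
\]
This supplies the error bar at each confidence level, such as
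$1.96\,\sigma/\sqrt n$ at $95\%$, and H\'ajek's convolution
theorem~\cite{Haj70} says that no regular estimator does better.

A quantum computer that has the code for $\by$, meaning a circuit that generates
$\by$ and can be run forwards and backwards, is quadratically more accurate.
Kothari and O'Donnell~\cite{KO23} showed that $O(n)$ calls to the code give error
$\sigma/n$ with probability $2/3$, with no assumption on $\by$. By taking
medians, $n$ calls give error $O(\sigma\ln(1/\delta)/n)$ with probability
$1-\delta$. This is optimal up to an unspecified constant.

\emph{What takes the place of the Gaussian, and of the number $1.96$?}
Call a real random variable $\bZ$ \emph{band-limited} if
$\E[e^{\ii t\bZ}]=0$ whenever $|t|\ge1$, and for $0<\delta<1$ let
\begin{equation}\label{eq:c}
  c(\delta)=\min\bigl\{c:\ \Pr[|\bZ|>c]\le\delta
  \text{ for some band-limited }\bZ\bigr\}.
\end{equation}
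This function is well understood (Section~\ref{sec:band}). It has $c(1/3)<2.5$,
and $c(\delta)=\ln\frac1\delta+\frac12\ln\ln\frac1\delta+O(1)$ as $\delta\to0$.
We also need the share of the variance that rare events can carry:
\[
  \tau(q)=\max\bigl\{\E[(\by-\mu)^2 1_A]/\sigma^2:\ \Pr[A]\le q\bigr\}\in[0,1],
\]
with $\tau(q)=0$ if $\sigma=0$. Our main result follows. Here and throughout,
``at most $n$ calls'' is a bound on every run of the algorithm.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is a constant $C$ such that the following hold
for all $0<\delta\le1/2$ and $n\ge C\ln(1/\delta)$.
\begin{enumerate}
\item[(a)] There is a quantum algorithm that, given only the code for $\by$,
makes at most $n$ calls and with probability at least $1-\delta$ outputs $\hmu$
with
\[
 |\hmu-\mu|\ \le\ \frac{c(\delta)\,\sigma}{n}\cdot
 \begin{cases}1+\eta+\tau^2&\text{if }\tau\le1/2,\\ C&\text{otherwise,}\end{cases}
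 \qquad\text{where }\tau=\tau\Bigl(\frac{C^2\ln^2(1/\delta)}{n^2}\Bigr).
\]
\item[(b)] If a bound $\sbd\ge\sigma$ is also given, then error
$(1+\eta)\,c(\delta)\,\sbd/n$ is achievable in the same sense for every $\by$,
whatever the value of $\tau$.
\item[(c)] No algorithm making at most $n$ calls achieves error
$(1-\eta)\,c(\delta)/n$ with probability $1-\delta$ on all $\{\pm1\}$-valued
$\by$ with $|\mu|\le1/2$. (These have $\sigma\le1$.)
\end{enumerate}
\end{theorem}

Part~(a) contains the sample bound of~\cite{KO23}, and it has the optimal
constant unless $\by$ is very heavy-tailed. Indeed, if $\by$ has kurtosis $K_4$,
then $\tau(q)^2\le K_4q$ by Cauchy--Schwarz. So $\tau$ is negligible whenever
$K_4=o(n^2/\ln^2(1/\delta))$, and the algorithm need not know $K_4$.

Our second result describes the whole error distribution. Call a sequence of
nonconstant random variables $\by_n$ \emph{tame} if the variables
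$(\by_n-\mu_n)^2/\sigma_n^2$ are uniformly integrable. Examples are a single
fixed $\by$, any sequence of bounded kurtosis, and finer and finer
discretizations of any random variable of finite variance.

\begin{theorem}\label{thm:clt}
Let $\bZ$ be a real random variable. The following are equivalent.
\begin{enumerate}
\item[(i)] There are quantum algorithms, the $n$th making at most $n$ calls to
the code for $\by_n$ and given no other information, such that
$n(\hmu_n-\mu_n)/\sigma_n\Longrightarrow\bZ$ for every tame sequence $\by_n$.
\item[(ii)] $\bZ$ is band-limited.
\end{enumerate}
\end{theorem}

\begin{table}[t]\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}\toprule
Assumption on $\by$ & Error & Calls & Reference\\\midrule
$\sigma\le\sbd$ known & $\sbd L/n$ & $O(n\log^{3/2}n\log\log n)$ & \cite{Mon15}\\
none & $\sigma L/n$ & $O(n\log^{3/2}n\log\log n)$ & \cite{Ham21}\\
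none & $\sigma L/n$ & $O(n)$ & \cite{KO23}\\\midrule
$\E[\by^2]\le1$ & $c(\delta)/n$, for all $n$ and $\delta$ & $n$ & Lemma~\ref{lem:second}\\
$\sigma\le\sbd$ known & $(1+\eta)\,c(\delta)\,\sbd/n$ & $n$ & Theorem~\ref{thm:main}(b)\\
none & $(1+\eta+O_\eta(\tau^2))\,c(\delta)\,\sigma/n$ & $n$ & Theorem~\ref{thm:main}(a)\\
\bottomrule
\end{tabular}
\caption{Quantum mean estimation with failure probability $\delta$. Here
$L=\ln(1/\delta)$.}\label{tab}
\end{table}

Table~\ref{tab} compares these bounds with earlier ones. Other extensions of
quantum mean estimation, to vectors~\cite{CHJ22,Tan25} and to infinite
variance~\cite{BSW24}, also leave constants unspecified. The only explicit
constant we know of for general $\by$ under a variance bound is a numerically
certified count of $7374\,\sigma/\eps$ calls for error $\eps$, at one setting of
the parameters~\cite{Sen26}.

The closest sharp results concern \emph{phase} estimation. There, Imai and
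Hayashi~\cite{IH09} described the limit laws by Fourier analysis and used prolate
functions to optimize confidence intervals, and G\'orecki et al.~\cite{GDWB20}
proved sharp lower bounds using band-limited priors. A Bernoulli mean is a phase
in disguise, since its Grover operator rotates a plane; see~\cite{RF23,Lab26} for
constants in that case. Our lower bounds adapt the method of~\cite{GDWB20}. The
new part is the upper bound, which shows that the mean of a general unbounded
random variable can be estimated as accurately as a single phase.

\begin{remark}
Hamoudi~\cite{Ham21} asked for the best constant in front of
$\sigma\ln(1/\delta)/n$ for an estimator making at most $n$ calls, in analogy
with the classical constant $\sqrt2$ of Catoni~\cite{Cat12} and of Lee and
Valiant~\cite{LV21}. With calls counted as in Section~\ref{sec:code},
Theorem~\ref{thm:main} gives the answer $c(\delta)/\ln(1/\delta)$ at every
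confidence level, provided $\sigma$ is known or $\tau\to0$. We do not determine
the best constant when $\sigma$ is unknown and $\tau$ stays away from $0$.
\end{remark}

\subsection{Methods}

All of our upper bounds come from one identity, which has no promise on the input
and no error term. We write $\E_p$ for expectation over the outcome of the code.

\begin{theorem}\label{thm:core}
Let $n$ be odd, let $\bZ$ be band-limited, and let $\bal$ be any real random
variable that can be computed from the outcome of the code. Put
\[
  F(\theta)=\E_p[\tan(\bal+\theta)].
\]
There is a quantum algorithm that makes $n$ calls and whose output has exactly
the distribution of $F\bigl(\bZ/(2n+2)\bigr)$.
\end{theorem}

To see why this helps, suppose $\E_p[\by^2]=1$ and take $\bal=\arctan\by$. Then
$F(0)=\mu$ and $F'(0)=2$, so the output is about $\mu+\bZ/n$.

The starting point is the operator of~\cite{KO23}, a diagonal phase of twice
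$\arctan\by$ followed by reflection through the state $\psi$ that the code
prepares. Its eigenphases correspond to the zeros of $F$; see
\cite[Sec.~3.7]{KO23} and~\cite{Tan25}. Phase estimation on this operator faces a
tradeoff. At the scaling where the eigenphase is most sensitive to $\mu$, only
half of the weight of $\psi$ lies on the useful eigenvectors. Scaling $\by$ down
improves the overlap but costs a constant factor in calls.

Our algorithm does not need a large overlap. In place of the reflection, it
\emph{increments a counter} when the state is $\psi$. In the Fourier basis of the
counter, this multiplies $\psi$ by a phase $\beta$, for all $\beta$ at once.
Averaged over $\beta$, the eigenvalue seen from $\psi$ is exactly uniform,
whatever $\by$ is. This is Aleksandrov's averaging theorem for Clark
measures~\cite{Cla72,Ale87}, which we reprove in the form needed; related ideas
appear in the study of quantum recurrence~\cite{GVWW13}. Because of this
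uniformity, we can reshape the eigenvalue distribution by any window function,
without postselection. We then measure $\beta$, and the eigenvalue equation says
that the result is a value of $F$.

\paragraph{From Theorem~\ref{thm:core} to Theorem~\ref{thm:main}.}
Rare large values of $\by$ put poles of $F$ near $0$. A different choice of
$\bal$ moves the poles out of the window and yields inequalities like those
behind Catoni's estimator~\cite{Cat12}. What remains is to center and scale
$\by$, which we do with a small fraction of the budget using the algorithms
of~\cite{KO23,Ham21}.

\subsection{Applications}

\paragraph{Error bars.}
If $\E[\by^2]\le1$, then $\lceil2.5/\eps\rceil$ calls give error $\eps$ with
probability $2/3$, by Lemma~\ref{lem:second}. The least variance of a
band-limited law is $\pi^2$~\cite{IH09,GDWB20}, so $\pi\sigma/n$ is the best
asymptotic standard error in the sense of Theorem~\ref{thm:clt}. No Gaussian is
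band-limited, so asymptotic normality at rate $1/n$ is impossible in that sense.

\paragraph{Other prior knowledge.}
A moment bound of any order, a known range, and a control variate with known mean
all confine the distribution to a convex set. Our method applies to any such set.
Write $\mathit{BC}(p,q)=\sum_\omega\sqrt{p(\omega)q(\omega)}$.

\begin{theorem}\label{thm:convex}
Let $\mathcal K$ be a known compact convex set of distributions on a finite set
$\Omega$, and let $y:\Omega\to\mathbb R$ be known. Suppose
$\gamma=c(\delta)/n<\pi$, and let
\[
 M(\gamma)=\max\{\E_p[\by]-\E_q[\by]:\ p,q\in\mathcal K,\
 \mathit{BC}(p,q)\ge\cos\gamma\}.
\]
For every $\eps>M(\gamma)/2$ there is an algorithm that, given the code for any
$p\in\mathcal K$, makes at most $n$ calls and estimates $\E_p[\by]$ to within
$\eps$ with probability at least $1-\delta$.
\end{theorem}

This is a quantum counterpart of theorems of Donoho and Liu~\cite{DL91} and
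Juditsky and Nemirovski~\cite{JN09}, where $\gamma$ is of order $1/\sqrt n$. For
$\{\pm1\}$-valued $\by$ we have $M(\gamma)/2\le\gamma$, so by
Theorem~\ref{thm:main}(c) the constants cannot be improved in general.

\section{Preliminaries}

\subsection{The code}\label{sec:code}

We use the model of~\cite{KO23}. The random variable $\by$ is a function $y$ on a
finite probability space $(\Omega,p)$. A synthesizer $\mathcal P$ prepares
$\sum_\omega\sqrt{p(\omega)}\ket\omega\ket{g_\omega}$, where the
$\ket{g_\omega}$ are arbitrary unit vectors, and a circuit $\mathcal Y$ computes
$y(\omega)$ into another register.

\begin{definition}[Calls]
\emph{The code} is the unitary $\V=\mathcal Y\mathcal P$, and
\[
 \psi=\V\ket{\vec0}=\sum_\omega\sqrt{p(\omega)}\ket\omega\ket{g_\omega}\ket{y(\omega)}.
\]
A \emph{call} is one use of $\V$ or $\V^\dagger$, possibly controlled. All other
gates are exact and are not counted.
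\end{definition}

One call gives a classical sample. Also, $\V$ serves as the code for any known
function of $(\omega,y(\omega))$.

\subsection{Band-limited random variables}\label{sec:band}

\begin{fact}[\cite{BK45,SP61,Fuc64}]\label{fact:prolate}
The band-limited laws are those with density $|f|^2$, where $f$ is the unitary
Fourier transform of a unit vector $g\in L^2[-\frac12,\frac12]$. Over these laws,
the maximum of $\Pr[|\bZ|\le c]$ is attained and equals $\lambda_0(c/2)$. Here
$\lambda_0(b)$ is the top eigenvalue of the kernel
$\frac{\sin b(x-x')}{\pi(x-x')}$ on $L^2[-1,1]$. The function $\lambda_0$ is an
increasing bijection from $(0,\infty)$ to $(0,1)$, and
$1-\lambda_0(b)\sim4\sqrt{\pi b}\,e^{-2b}$ as $b\to\infty$.
\end{fact}

Thus $c(\delta)=2\lambda_0^{-1}(1-\delta)$ is positive and continuous, and has the
asymptotics stated earlier. A constant $g$ gives
$\Pr[|\bZ|\le2.5]=\frac2\pi\int_0^{1.25}(\frac{\sin x}{x})^2dx=0.673\ldots$, so
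$c(1/3)<2.5$. Uniformly over $0<\delta\le1/2$,
\begin{equation}\label{eq:reg}
 c(\delta)=\Theta(\ln(1/\delta)),\qquad
 c((1\pm\kappa)\delta)/c(\delta)\to1\quad\text{as }\kappa\to0.
\end{equation}
For small $\delta$ this follows from the asymptotics, and on the remaining
compact range it follows from continuity.

\subsection{Known estimators}

\begin{fact}\label{fact:known}
Given the code for $\by$, each of the following can be done with failure
probability at most $\delta_0\le1/2$, without knowledge of $\sigma$.
\begin{enumerate}
\item[(i)] (Median of means.) For $0<\xi\le1$, estimate $\mu$ to within
$\xi\sigma$ using $O(\xi^{-2}\ln(1/\delta_0))$ calls.
\item[(ii)] (\cite[Thm.~1.1]{KO23}.) For $\ell\ge1$, estimate $\mu$ to within
$\sigma/\ell$ using $O(\ell\ln(1/\delta_0))$ calls.
\item[(iii)] (\cite[Thm.~3.4]{Ham21}.) For $0<q<1$, find $Q$ with
$\Pr[\by\ge Q]\ge c_0q$ and $\Pr[\by>Q]\le q$ using
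$O(q^{-1/2}\ln(1/\delta_0))$ calls. Here $c_0\in(0,1)$ is universal.
\end{enumerate}
\end{fact}

Items (ii) and (iii) are used only for Theorem~\ref{thm:main}(a).

\section{Establishing Theorem~\ref{thm:core} --- Grover with a counter}

Write $n=2T+1$ and $N=n+1$. We describe the algorithm, identify the state it
prepares, and then compute the distribution of its output. Densities on the unit
circle are taken with respect to the uniform probability measure.

\subsection{The algorithm}\label{sec:alg}

\paragraph{The window.}
Let $\bth=\bZ/(2N)$. Since $\bZ$ is band-limited, $\E[(e^{-2\ii\bth})^t]=0$ for
all integers $|t|\ge N$. So $e^{-2\ii\bth}$ has a density that is a nonnegative
trigonometric polynomial of degree at most $N-1$. By the Fej\'er--Riesz theorem,
and after multiplying by a power of $z$, this density is $|k(z)|^2$ for some
\begin{equation}\label{eq:k}
 k(z)=\sum_{t=-T-1}^{T}k_tz^t,\qquad \sum_t|k_t|^2=1.
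\end{equation}
By Cauchy--Schwarz, $|k(z)|^2\le N$.

\paragraph{The operators.}
We adjoin a counter with basis $\{\ket j\}_{j\in\mathbb Z}$ and shift
$X\ket j=\ket{j+1}$. Let $\Pi$ be the projection onto $\psi$, and define
\[
 G=X\otimes\Pi+I\otimes(I-\Pi).
\]
To apply $G$, we apply $\V^\dagger$, increment the counter if the state is
$\ket{\vec0}$, and apply $\V$. This takes two calls. Let $D$ be the diagonal
unitary that multiplies each outcome by $-e^{2\ii\alpha}$, where $\alpha$ is the
value of $\bal$ on that outcome. It takes no calls and does not touch the
counter. For any function $f$ we have
$\langle\psi,f(D)\psi\rangle=\E_p[f(-e^{2\ii\bal})]$.

\paragraph{The circuit.}
There is one more qubit, holding a sign $b\in\{+,-\}$.
\begin{enumerate}
\item With one call, prepare
$\sum_{t=0}^T\bigl(k_t\ket++k_{-t-1}\ket-\bigr)\otimes\ket{t-T}\otimes\psi$.
\item Repeat $T$ times: if the counter is nonnegative, apply $D^{b}$ (that is,
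$D$ or $D^{-1}$); then, in either case, apply $G$.
\item If $b=-$, apply $D^{-1}$ and the map $J:\ket j\mapsto\ket{-1-j}$. Then flip
$b$ if the counter is negative.
\item Choose a uniformly random $\beta_0$ on the unit circle. Measure the counter
in the orthonormal basis $N^{-1/2}\sum_{j=-T-1}^{T}\beta^{-j}\ket j$, indexed by
the $N$ solutions $\beta$ of $\beta^N=\beta_0^N$.
\item Write the outcome as $\beta=-e^{-2\ii\varphi}$ and output $\tan\varphi$.
\end{enumerate}
This makes $2T+1=n$ calls.

\begin{remark}
No call is controlled. The counter stays in $[-T-1,T]$, so it fits in
$\lceil\log_2N\rceil$ qubits. Besides its two calls, a round needs one phase
computation, a test for $\ket{\vec0}$, and an increment. The coefficients $k_t$
do not depend on $\by$. See~\cite{KB26} for circuits preparing prolate windows.
\end{remark}

\subsection{The state before measurement}

Let $W=GD$ and $\chi=\ket0\otimes\psi$.

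\begin{lemma}\label{lem:wander}
For $t\ge0$, the vector $W^t\chi$ is supported on counter values in $[0,t]$, and
$W^{-t-1}\chi$ is supported on counter values in $[-t-1,-1]$. Hence
$\langle\chi,W^t\chi\rangle=0$ for all $t\ne0$.
\end{lemma}
\begin{proof}
$W$ raises the counter by $0$ or $1$, and $W^{-1}$ lowers it by $0$ or $1$. Also
$W^{-1}\chi=\ket{-1}\otimes D^{-1}\psi$. This gives the supports, and therefore
the orthogonality for $t<0$. The case $t>0$ follows by complex conjugation.
\end{proof}

\begin{proposition}\label{prop:state}
After Step~3 the sign is $+$ and the other registers hold $k(W)\chi$.
\end{proposition}
\begin{proof}
Consider the term of Step~1 with sign $b$ and counter $t-T$. In each of the first
$T-t$ rounds the counter is negative, so $D^b$ is skipped, the last register
stays equal to $\psi$, and $G$ increments the counter. The term is then $\chi$.
The counter never decreases, so the other $t$ rounds produce $(GD^b)^t\chi$.

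For $b=+$ this is $W^t\chi$. For $b=-$, note that $JG=G^{-1}J$ and $JD=DJ$. So
Step~3 produces
\[
 D^{-1}J(GD^{-1})^t\chi=(D^{-1}G^{-1})^t\bigl(\ket{-1}\otimes D^{-1}\psi\bigr)
 =W^{-t-1}\chi.
\]
By Lemma~\ref{lem:wander} the counter is now negative exactly when $b=-$, so the
flip resets the sign. The terms add up to $\sum_{t=-T-1}^Tk_tW^t\chi$.
\end{proof}

For a vector $\Psi=\sum_j\ket j\otimes\Psi_j$ with finitely many terms, write
$\Psi(\beta)=\sum_j\beta^j\Psi_j$. Under this transform $\chi$ becomes the
constant $\psi$, the shift $X$ becomes multiplication by $\beta$, and $W$ becomes
\[
 U_\beta=(\beta\Pi+I-\Pi)D.
\]
Given $\beta_0$, Step~4 applied to $\Psi$ returns each of its $N$ candidates
$\beta$ with probability $\|\Psi(\beta)\|^2/N$. Averaging over $\beta_0$ gives:

\begin{corollary}\label{cor:density}
The outcome of Step~4 has density $\|k(U_\beta)\psi\|^2$.
\end{corollary}

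\subsection{Averaging the eigenvalues}

Let $P_{\beta,z}$ be the projection onto the $z$-eigenspace of $U_\beta$. Define a
random pair $(\bbe,\bz)$ as follows: $\bbe$ is uniform on the unit circle, and
given $\bbe=\beta$, we have $\bz=z$ with probability $\|P_{\beta,z}\psi\|^2$.

\begin{proposition}\label{prop:pair}
The eigenvalue $\bz$ is uniform on the unit circle. Moreover, almost surely, if we
write $\bz=e^{-2\ii\theta}$ and $\bbe=-e^{-2\ii\varphi}$, then
$\tan\varphi=F(\theta)$.
\end{proposition}
\begin{proof}
By Parseval and Lemma~\ref{lem:wander}, for $t\ne0$,
\[
 \E[\bz^t]=\E\bigl[\langle\psi,U_{\bbe}^t\psi\rangle\bigr]
 =\langle\chi,W^t\chi\rangle=0.
\]
So $\bz$ is uniform. In particular it almost surely avoids the finitely many
eigenvalues of $D$.

Fix such an outcome $(\beta,z)$ and let $v=P_{\beta,z}\psi$, so that
$\langle\psi,v\rangle=\|v\|^2>0$. The equation $U_\beta v=zv$ reads
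$Dv=z(\bar\beta\Pi+I-\Pi)v$, or
\[
 (I-\bar zD)v=(1-\bar\beta)\langle\psi,v\rangle\psi.
\]
Apply $(I-\bar zD)^{-1}$ and take the inner product with $\psi$. This shows that
$\beta\ne1$ and that $(1-\bar\beta)^{-1}=\langle\psi,(I-\bar zD)^{-1}\psi\rangle$.
In terms of the angles,
\[
 \frac1{1+e^{2\ii\varphi}}=\E_p\Bigl[\frac1{1+e^{2\ii(\bal+\theta)}}\Bigr].
\]
Since $1/(1+e^{2\ii x})=(1-\ii\tan x)/2$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Reweight the law of $(\bbe,\bz)$ by the factor $|k(\bz)|^2$. As $\bz$ was
uniform, the result is a probability law in which $\bz$ has density $|k|^2$. So
$\theta$ is distributed as $\bZ/(2N)$ modulo $\pi$. In the same law, $\bbe$ has
density
\[
 \sum_z|k(z)|^2\|P_{\beta,z}\psi\|^2=\|k(U_\beta)\psi\|^2,
\]
which by Corollary~\ref{cor:density} is the density of the measured outcome.
Reweighting preserves the almost sure identity $\tan\varphi=F(\theta)$, and $F$
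has period $\pi$. Hence the output is distributed as $F(\bZ/(2N))$.
\end{proof}

We record one more consequence, a form of Boole's classical lemma.

\begin{corollary}\label{cor:boole}
For every finitely supported $\bal$, every even $N$, every band-limited $\bZ$ and
every $\lambda>0$, we have $\Pr\bigl[|F(\bZ/(2N))|>\lambda\bigr]\le N/\lambda$.
\end{corollary}
\begin{proof}
In Proposition~\ref{prop:pair} both angles are uniform modulo $\pi$. So for
uniform $\theta$, the value $F(\theta)$ is standard Cauchy, and it exceeds
$\lambda$ in absolute value with probability at most $1/\lambda$. Passing to
$\bZ/(2N)$ multiplies probabilities by at most $\max|k|^2\le N$.
\end{proof}

\section{Consequences for mean estimation}

We now pass through a sequence of problems, ending with
Theorem~\ref{thm:main}(a). To \emph{solve} one of them means to make at most $n$
calls and to fail with probability at most $\delta$.

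\subsection{Choosing the phases}

The results of this subsection hold for all $n\ge1$ and $0<\delta<1$. Each uses a
single run of the circuit.

\begin{problem}[A two-sided bound]\label{p:sandwich}\ \\
\emph{Input:} $\gamma\in[c(\delta)/n,\pi)$, and a positive random variable $\brho$
computable from the outcome of the code.\\
\emph{Output:} $R$ such that
$\cos\gamma-\E_p[1/\brho]\le R\le\E_p[\brho]-\cos\gamma$.
\end{problem}

\begin{lemma}\label{lem:sandwich}
Problem~\ref{p:sandwich} can be solved.
\end{lemma}
\begin{proof}
For $\rho>0$ let $a=\arctan\frac{\rho-\cos\gamma}{\sin\gamma}$ and
$\alpha=a-\gamma/2$. Since $\tan a>-\cot\gamma$, we have
$\gamma-\pi/2<a<\pi/2$. So the tangent is finite and increasing on
$[a-\gamma,a]$, and
\[
 \tan(a-\gamma)=\frac{\tan a\cos\gamma-\sin\gamma}{\cos\gamma+\tan a\sin\gamma}
 =\frac{\cos\gamma-1/\rho}{\sin\gamma}.
\]
Therefore, whenever $|\theta|\le\gamma/2$,
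\begin{equation}\label{eq:sand}
 \cos\gamma-1/\rho\ \le\ \sin\gamma\,\tan(\alpha+\theta)\ \le\ \rho-\cos\gamma.
\end{equation}
Let $N$ be the even member of $\{n,n+1\}$. Apply Theorem~\ref{thm:core} with
$N-1$ calls, this $\bal$, and a $\bZ$ attaining~\eqref{eq:c}. Let $R$ be
$\sin\gamma$ times the output. With probability at least $1-\delta$ we have
$|\bZ/(2N)|\le\gamma/2$, and then averaging~\eqref{eq:sand} over $p$ gives the
claim.
\end{proof}

\begin{problem}[Mean estimation with a guess of the second moment]\label{p:second}\ \\
\emph{Input:} A guess $\hs>0$ for $s=\sqrt{\E_p[\by^2]}$.\\
\emph{Output:} $\widehat\mu$ such that
$|\widehat\mu-\mu|\le\frac{c(\delta)}n\cdot\frac12\bigl(\hs+s^2/\hs\bigr)$.
\end{problem}

\begin{lemma}\label{lem:second}
Problem~\ref{p:second} can be solved. In particular, if $\E_p[\by^2]\le1$ then
error $c(\delta)/n$ is achievable.
\end{lemma}
\begin{proof}
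Let $\gamma=c(\delta)/n$. If $\gamma\ge1$, output $0$, which suffices because
$|\mu|\le s\le\frac12(\hs+s^2/\hs)$. Otherwise put $\bx=\gamma\by/\hs$ and
$\brho=\bx+\sqrt{1+\bx^2}$. Then $1/\brho=-\bx+\sqrt{1+\bx^2}$, so
\[
 \brho\le1+\bx+\bx^2/2,\qquad 1/\brho\le1-\bx+\bx^2/2.
\]
(These are Catoni's conditions~\cite{Cat12} on $\ln\brho$.) Since
$1-\cos\gamma\le\gamma^2/2$, a solution $R$ of Problem~\ref{p:sandwich} satisfies
$|R-\E_p[\bx]|\le\frac12(\gamma^2+\E_p[\bx^2])$. Output $\hs R/\gamma$.
\end{proof}

For a general convex class we choose $\brho$ by duality, following~\cite{JN09}.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For $p,q\in\mathcal K$, $t>0$ and $u:\Omega\to(0,\infty)$, let
\[
 \Phi=\bigl(\E_q[\bu]-t\cos\gamma-\E_q[\by]\bigr)
 +\bigl(\E_p[t^2/\bu]-t\cos\gamma+\E_p[\by]\bigr).
\]
This is continuous, affine in $(p,q)$, and convex in $(t,u)$. Its infimum over
$u$ is $\E_p[\by]-\E_q[\by]+2t(\mathit{BC}(p,q)-\cos\gamma)$. Hence
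$\max_{p,q}\inf_{t,u}\Phi=M(\gamma)$. By the minimax theorem there is a pair
$(t,u)$ with $\max_{p,q}\Phi\le2\eps$. That is, $A+B\le2\eps$, where $A$ and $B$
are the maxima over $\mathcal K$ of the first and second brackets. Solve
Problem~\ref{p:sandwich} with $\brho=\bu/t$. On success
$\mu-B\le tR\le\mu+A$, so $tR-(A-B)/2$ is within $\eps$ of $\mu$.
\end{proof}

\subsection{Centering and scaling}

Let $L=\ln(1/\delta)$. Fix $\xi\le1/16$, small enough in terms of $\eta$.
By~\eqref{eq:reg} there is $\kappa=\kappa(\xi)\in(0,1/2]$ with
$c((1-\kappa)\delta)\le(1+\xi)c(\delta)$ for all $\delta\le1/2$.

Both algorithms below begin with at most four preliminary steps. Each step has
failure probability $\delta_0=\kappa\delta/4$, so $\ln(1/\delta_0)=O_\xi(L)$, and
together they are allotted at most $\xi n$ calls. The other $n'\ge(1-\xi)n$ calls
go to a \emph{main run} of Lemma~\ref{lem:second} with failure probability
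$(1-\kappa)\delta$. The total failure probability is at most $\delta$, and in the
error analyses we assume that nothing fails. We write
\begin{equation}\label{eq:gamma}
 \gamma=\frac{c((1-\kappa)\delta)}{n'}\le\frac{1+\xi}{1-\xi}\cdot\frac{c(\delta)}n .
\end{equation}

\begin{problem}[Mean estimation with a bound on $\sigma$]\label{p:known}\ \\
\emph{Input:} $\sbd\ge\sigma$.\\
\emph{Output:} $\widehat\mu$ as in Theorem~\ref{thm:main}(b).
\end{problem}

\begin{lemma}
Problem~\ref{p:known} can be solved for $n\ge CL$.
\end{lemma}
\begin{proof}
If $\sbd=0$, one sample suffices. Otherwise use Fact~\ref{fact:known}(i) to find
$m$ with $|m-\mu|\le\xi\sigma$. This takes $O_\xi(L)\le\xi n$ calls. Now
$\by-m$ has second moment at most $(1+\xi^2)\sbd^2$. So the main run on $\by-m$
with $\hs=\sbd$ has error at most $\gamma(1+\xi^2)\sbd$. Add $m$ to its output and
use~\eqref{eq:gamma}.
\end{proof}

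Without $\sbd$ we must estimate the scale. The variance carried by very rare
events cannot be seen within our budget, so we estimate a truncated variance.
This costs little, since the error in Problem~\ref{p:second} is only second order
in $\hs-s$.

\begin{problem}[Mean estimation with no prior knowledge]\label{p:main}\ \\
\emph{Output:} $\widehat\mu$ as in Theorem~\ref{thm:main}(a).
\end{problem}

\begin{lemma}
Problem~\ref{p:main} can be solved for $n\ge CL$.
\end{lemma}
\begin{proof}
Let $K=K(\xi)$ be a large constant, take $C>K$, and put $\Delta=KL/n<1$. The
algorithm is as follows.
\begin{enumerate}
\item By Fact~\ref{fact:known}(i), find $m$ with $|m-\mu|\le\xi\sigma$. Put
$\bw=(\by-m)^2$.
\item By Fact~\ref{fact:known}(iii), find $Q$ with
$\Pr[\bw\ge Q]\ge c_0\Delta^2$ and $\Pr[\bw>Q]\le\Delta^2$.
\item By Fact~\ref{fact:known}(ii) with $\ell=1/(\xi\sqrt{c_0}\Delta)$, find an
estimate $\hat v$ of $v=\E_p[\min(\bw,Q)]$. Put $\hs=\sqrt{\max(\hat v,0)}$.
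\item By Fact~\ref{fact:known}(ii), find $\mu_0$ with $|\mu_0-\mu|\le\Delta\sigma$.
\item If $\hs=0$, output $\mu_0$. Otherwise do the main run on $\by-m$ with guess
$\hs$, and add $m$ to get $\mu_1$. Output $\mu_1$ if
$|\mu_1-\mu_0|\le2(\Delta+2\gamma)\hs$, and output $\mu_0$ if not.
\end{enumerate}
Steps 1--4 make $O_\xi(L/\Delta)=O_\xi(n/K)$ calls, which is at most $\xi n$ for
large $K$.

Let $s^2=\E_p[\bw]$, so $\sigma^2\le s^2\le(1+\xi^2)\sigma^2$. Step~2 gives
$Q\ge0$ and $v\ge c_0\Delta^2Q$. Hence $\min(\bw,Q)$ has variance at most
$Qv\le v^2/(c_0\Delta^2)$, and Step~3 gives $|\hat v-v|\le\xi v$. In particular
$\hs^2\le(1+\xi)s^2$ and $\hs\le2\sigma$. Whichever value is output, its error is
therefore at most $(5\Delta+8\gamma)\sigma$. By~\eqref{eq:reg}
and~\eqref{eq:gamma}, this is at most $Cc(\delta)\sigma/n$ for large $C$. This
settles the cases $\tau>1/2$ and $\sigma=0$.

Now assume $\tau\le1/2$ and $\sigma>0$. The event $A=\{\bw>Q\}$ has probability at
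most $\Delta^2\le(CL/n)^2$. By Minkowski's inequality,
$\E_p[\bw1_A]\le(\sqrt\tau+\xi)^2\sigma^2\le(\tau+3\xi)\sigma^2$. So
\[
 \hs^2\ge(1-\xi)\bigl(s^2-\E_p[\bw1_A]\bigr)\ge(1-\tau-4\xi)\sigma^2\ge\sigma^2/4.
\]
With the upper bound on $\hs^2$, this gives $|s^2-\hs^2|\le(\tau+5\xi)\sigma^2$,
and hence $|s-\hs|\le(\tau+5\xi)\sigma$. By Lemma~\ref{lem:second},
\[
 |\mu_1-\mu|\le\gamma\Bigl(s+\frac{(s-\hs)^2}{2\hs}\Bigr)
 \le\gamma\sigma\bigl(1+\xi^2+(\tau+5\xi)^2\bigr)
 \le\gamma\sigma(1+7\xi+\tau^2).
\]
This is at most $2\gamma\sigma$, so
$|\mu_1-\mu_0|\le(\Delta+2\gamma)\sigma\le2(\Delta+2\gamma)\hs$, and the output is
$\mu_1$. For small $\xi$, \eqref{eq:gamma} bounds its error by
$(1+\eta+\tau^2)c(\delta)\sigma/n$.
\end{proof}

\subsection{Attaining every band-limited law}

\begin{proof}[Proof of Theorem~\ref{thm:clt}, (ii)$\Rightarrow$(i)]
We may assume $n$ is large, and we drop the subscript $n$. Draw
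$\lceil\sqrt n\rceil$ classical samples, with sample mean $m$ and sample variance
$\hs^2$. If $\hs=0$, output $m$. Otherwise let $\bx=(\by-m)/\hs$, and let $N$ be
the largest even number with $N-1\le n-\lceil\sqrt n\rceil$. Apply
Theorem~\ref{thm:core} with $N-1$ calls and $\bal=\arctan\bx$, and output
$m+\hs F(\bth)$, where $\bth=\bZ/(2N)$.

By the weak law of large numbers for uniformly integrable arrays,
$(m-\mu)/\sigma\to0$ and $\hs/\sigma\to1$ in probability. Conditioning on the
samples, it suffices to treat deterministic sequences $m,\hs$ with these limits.
Then $\E_p[\bx^2]\to1$ and the variables $\bx^2$ are uniformly integrable. Since
$\mu=m+\hs\,\E_p[\bx]$ and $N/n\to1$, it is enough to prove that
\begin{equation}\label{eq:goal}
 N\bigl(F(\bth)-\E_p[\bx]\bigr)\to\bZ\quad\text{in probability.}
\end{equation}

Let $H(B)=\sup_n\E_p[\bx^21_{|\bx|>B}]$, which tends to $0$ as $B\to\infty$. Put
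$\eps=\max\{N^{-1/2},H(\sqrt N)^{1/4}\}$, so $\eps\to0$, and let
$A=\{|\bx|>\eps N\}$. As $\eps N\ge\sqrt N$,
\begin{equation}\label{eq:tails}
 \E_p[\bx^21_A]\le\eps^4,\qquad \E_p[|\bx|1_A]\le\eps^3/N,\qquad
 \Pr[A]\le\eps^2/N^2.
\end{equation}
Use the identity
$\tan(\arctan x+\theta)=x+\tan\theta\cdot\frac{1+x^2}{1-x\tan\theta}$ outside
$A$. The left side of~\eqref{eq:goal} becomes
\[
 N\tan\bth\cdot\E_p\Bigl[\frac{1+\bx^2}{1-\bx\tan\bth}1_{A^c}\Bigr]
 \ -\ N\,\E_p[\bx1_A]\ +\ N\,\E_p[\tan(\bal+\bth)1_A].
\]
For each value of $\bZ$ we have $N\tan\bth\to\bZ/2$, and
$|\bx\tan\bth|\le\eps N|\tan\bth|\to0$ on $A^c$. Also
$\E_p[(1+\bx^2)1_{A^c}]\to2$. So the first term tends to $\bZ$. The second is at
most $\eps^3$ in absolute value. The third is zero if $\Pr[A]=0$. Otherwise apply
Corollary~\ref{cor:boole} to the law of $\bal$ conditioned on $A$: the third term
exceeds any fixed $\zeta>0$ in absolute value with probability at most
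$N^2\Pr[A]/\zeta\le\eps^2/\zeta\to0$. This proves~\eqref{eq:goal}.
\end{proof}

\section{Matching lower bounds}

Both lower bounds use a one-parameter family of codes. Start from any nonconstant
$\by$ with synthesizer $\mathcal P$, and let $\bu=(\by-\mu)/\sigma$. The vectors
$\mathcal P\ket{\vec0}$ and
$\sum_\omega u(\omega)\sqrt{p(\omega)}\ket\omega\ket{g_\omega}$ are orthonormal.
Let $R_\varphi$ rotate the first towards the second by the angle $\varphi$ and fix
their orthogonal complement. Absorbing signs into the $\ket{g_\omega}$, we see
that $R_\varphi\mathcal P$ is a synthesizer for
\[
 p_\varphi(\omega)=p(\omega)\bigl(\cos\varphi+u(\omega)\sin\varphi\bigr)^2.
\]
Under $p_\varphi$, the mean of $\by$ is
\begin{equation}\label{eq:muphi}
 \mu(\varphi)=\mu+\sigma\sin2\varphi+\sigma\,\E_p[\bu^3]\sin^2\varphi.
\end{equation}

\begin{lemma}[Polynomial method~\cite{BBCMW01}]\label{lem:poly}
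If an algorithm makes at most $n$ calls and $f$ is bounded and measurable, then
the expectation of $f(\hmu)$ on the code with parameter $\varphi$ is a linear
combination of $e^{\ii j\varphi}$, $|j|\le2n$.
\end{lemma}
\begin{proof}
Defer all measurements. The matrix entries of a call are combinations of $1$ and
$e^{\pm\ii\varphi}$, so the final state is a trigonometric polynomial of degree at
most $n$. The expectation is a sesquilinear form in this state.
\end{proof}

As in~\cite{GDWB20}, we give $\varphi$ a band-limited prior.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Start from $\by$ uniform on $\{\pm1\}$, so $\mu(\varphi)=\sin2\varphi$. Suppose an
algorithm has error $\eps=(1-\eta)c(\delta)/n$ with probability $1-\delta$
whenever $|\sin2\varphi|\le1/2$. Fix a small $\xi\le1/2$. By~\eqref{eq:reg}, choose
$\kappa=\kappa(\xi)\in(0,1/2]$ with $c((1+\kappa)\delta)\ge(1-\xi)c(\delta)$. Let
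$\bZ_0$ attain $c(\kappa\delta)$ in~\eqref{eq:c}, and run the algorithm with the
random parameter $\bph=\bZ_0/(2\xi n)$. Clip its output to $[-1,1]$ and put
$\widehat\bph=\frac12\arcsin\hmu$.

By Lemma~\ref{lem:poly}, $\E[e^{\ii t(\widehat\bph-\bph)}]$ is a linear
combination of the numbers $\E[e^{\ii(j-t)\bph}]$ with $|j|\le2n$. All of them
vanish when $|t|\ge2(1+\xi)n$. Thus $2(1+\xi)n(\widehat\bph-\bph)$ is
band-limited.

For large $C$ and $n\ge C\ln(1/\delta)$ we have
$c(\kappa\delta)/(\xi n)+\eps\le\xi$. So with probability at least
$1-(1+\kappa)\delta$, the following all hold: $|2\bph|\le\xi$, both $\sin2\bph$ and
$\hmu$ lie in $[-\xi,\xi]$, and these two differ by at most $\eps$. In that case
$2|\widehat\bph-\bph|\le\eps/\sqrt{1-\xi^2}$. By the definition~\eqref{eq:c},
\[
 (1-\xi)c(\delta)\le c((1+\kappa)\delta)\le\frac{(1+\xi)n\eps}{\sqrt{1-\xi^2}}
 =\frac{(1+\xi)(1-\eta)}{\sqrt{1-\xi^2}}\,c(\delta).
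\]
This is false when $\xi$ is small enough in terms of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}, (i)$\Rightarrow$(ii)]
Start from any nonconstant $\by$. For each real $h$, the sequence with parameters
$\varphi=h/n$ is tame from some $n$ on, and its standard deviation tends to
$\sigma$. By (i) and~\eqref{eq:muphi}, along this sequence
$n(\hmu_n-\mu)/\sigma\Longrightarrow\bZ+2h$.

Fix $|t|>1$, and let $g_n(h)$ be the expectation of
$\exp(\ii tn(\hmu_n-\mu)/\sigma)$ at $\varphi=h/n$. Then $|g_n|\le1$, and
\[
 e^{-2\ii th}g_n(h)\to\E[e^{\ii t\bZ}]\quad\text{for every }h.
\]
By Lemma~\ref{lem:poly}, the left side is a linear combination of functions
$e^{\ii rh}$ with $|r|\ge2|t|-2$. So it has mean zero when
$h=\bZ_0/(2|t|-2)$ for a band-limited $\bZ_0$. Dominated convergence gives
$\E[e^{\ii t\bZ}]=0$. The case $|t|=1$ follows by continuity.
\end{proof}

This last argument used only $O(1/n)$ perturbations of one arbitrary
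distribution. So the restriction to band-limited laws holds locally at every
nonconstant $\by$.

\end{document}
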